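# ON EXACT FORMULAS FOR THE PROJECTION ONTO A MATRIX INTERVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether finitely many eigenvalue decompositions can compute the Frobenius projection onto the interval $0\preceq X\preceq M$, where $M$ is positive definite of order $n$. For every non-scalar $M$ and $1\le k\le n-1$, we prove that the projection has full symmetric Galois group on an explicit open set where its value is an extreme point of rank $k$. Consequently, for $n\ge3$ and non-scalar $M$, any exact formula built from arithmetic, radicals and eigenvalue problems needs an eigenvalue problem of order greater than $\binom n{\lfloor n/2\rfloor}$. If $M$ has distinct eigenvalues, this bound rises to $n^{(1-o(1))n}$. In that case the algebraic degree for fixed $k$ has order $n^{k(k+3)/2}$, and we find it exactly for $k=1,2$.

**Keywords.** Matrix nearness problem; Loewner order; Galois group; Euclidean distance degree; Alternating direction method.

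## 1. INTRODUCTION

We study the matrix nearness problem

$$\min\left\{\tfrac12\|X-Q\|_F^2:\ 0\preceq X\preceq M\right\},\tag{1.1}$$

where $Q$ and $M$ are real symmetric matrices of order $n\ge2$ and $M$ is positive definite. Its solution is denoted by $\Pi_M(Q)$.

With an additional box constraint, (1.1) is the test problem for the splitting methods of Peng and Wu [18] and Cao, Han and Xu [6], and for the SQP alternating direction method of Bnouhachem [5]. Three blocks are used there, one for the box and one for each semidefinite constraint. Either semidefinite constraint alone requires one eigenvalue decomposition [14]. If the two were kept together, the classical two-block method would apply, with (1.1) as a subproblem. Can this subproblem also be solved by finitely many eigenvalue decompositions? It can if $M$ is *scalar*, that is, $M=cI$: one clips the eigenvalues of $Q$ to $[0,c]$.

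Many nearness problems have such formulas; see Li and Lim [16]. The algebraic complexity of a nearness problem is measured by the Euclidean distance degree [8], and an analogous degree is known for generic semidefinite programs [17]. The extreme points of $0\preceq X\preceq I$ of rank $k$ form a Grassmannian, whose distance degree is $\binom nk$; see Lai, Lim and Ye [15], and also [4, 10]. These computations use orthogonal invariance, which is lost for non-scalar $M$. Results for generic data do not cover (1.1) either, because its constraints and its metric are special. For $n=2$ one obtains the classical four normals to an ellipse; see [1] for a related quadratic problem on Grassmannians. Galois groups were used to exclude exact formulas by Bajaj [2], and Duff [9] developed this idea into a complexity measure. Duff also pointed out that a large degree alone is no obstruction: the Eckart–Young problem has exponential degree and is solved by one decomposition of order $n$.

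This paper has two aims. First, we determine the Galois group of (1.1) at the extreme points of rank $1\le k\le n-1$, for every non-scalar positive definite $M$. It is the full symmetric group, even if $M$ is an arbitrarily small rank-one perturbation of $I$ (Theorem 4.1). Second, we estimate the degree by constructing critical points from theta characteristics of plane curves (Theorems 5.1 and 5.2). It follows that, for $n\ge3$, eigenvalue decompositions of order $n$ suffice if and only if $M$ is scalar. To our knowledge, neither the group nor the degree has been determined before for non-scalar $M$ and $n\ge3$.

## 2. THE PROPOSED FORMULATION

We first specify what is meant by an exact formula.

**Definition 2.1.** *Let $\Omega$ be an open set of real symmetric matrices. We say that $\Pi_M$ has a formula of order $p$ in $\Omega$ if, near some point of $\Omega$, its entries belong to the last member of a finite tower*

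$$\mathbb C(Q)=K_0\subset K_1\subset\dots\subset K_r$$

*of fields of meromorphic germs, where each step adjoins a radical of any index or a root of a polynomial of degree at most $p$.*

**Remark 2.1.** Consider a finite program using arithmetic, sign tests, radicals, and eigenvalue or singular value decompositions of order at most $p$, with eigenvectors obtained by elimination and normalization. It follows a single branch on some ball in any given open set. If it computes $\Pi_M$, it therefore gives a formula of order $p$ in that set. Its length and its constants may depend on $M$ arbitrarily.

Fix $1\le k\le n-1$, and put $N=n(n+1)/2$ and $d=k(n-k)$. Let $\mathbb S$ be the space of complex symmetric matrices with the bilinear form $\langle A,B\rangle=\operatorname{tr}(AB)$. Dimensions and orthogonal groups are complex, and *general* means outside a proper algebraic subset. The variety

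$$Z=\{P\in\mathbb S:\ P^2=P,\ \operatorname{tr}P=k\}$$

is a single $\mathrm{SO}_n$-orbit, so it is smooth and irreducible. It has dimension $d$. With $J=2P-I$, its tangent and normal spaces are

$$T_P=\{H\in\mathbb S:JH=-HJ\},\qquad T_P^\perp=\{S\in\mathbb S:SP=PS\},$$

and $\mathbb S=T_P\oplus T_P^\perp$. We write $A_T$ for the component of $A$ in $T_P$.

Substitute $X=M^{1/2}PM^{1/2}$ and $C=M^{1/2}QM^{1/2}$. Up to a constant, the objective becomes

$$f_C(P)=\tfrac12\langle P,MPM\rangle-\langle C,P\rangle .$$

Its critical points on $Z$ form the fibre over $C$ of the map

$$\pi:\mathcal N=\{(P,S):P\in Z,\ S\in T_P^\perp\}\to\mathbb S,\qquad \pi(P,S)=MPM+S.\tag{2.1}$$

The variety $\mathcal N$ is smooth and irreducible of dimension $N$.

Let $\Omega_k$ be the open set of real symmetric $Q$ having $k$ eigenvalues greater than $\|M\|_2$ and $n-k$ negative eigenvalues.

**Lemma 2.1.** *If $Q\in\Omega_k$, then $P=M^{-1/2}\Pi_M(Q)M^{-1/2}$ belongs to $Z$ and is a critical point of $f_C$.*

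*Proof.* Let $X=\Pi_M(Q)$. Since $Q-\|M\|_2I\preceq Q-X\preceq Q$, the matrix $S=C-MPM=M^{1/2}(Q-X)M^{1/2}$ has $k$ positive and $n-k$ negative eigenvalues. By optimality, $P$ maximizes $\langle S,\cdot\rangle$ on the interval from $0$ to $I$. Hence it is the positive spectral projector of $S$. ∎

**Lemma 2.2.** *Define the self-adjoint operator*

$$\mathcal H_{P,S}:T_P\to T_P,\qquad \mathcal H_{P,S}(H)=(MHM)_T+J[S,H].\tag{2.2}$$

*Then $(\operatorname{im}d\pi)^\perp=\ker\mathcal H_{P,S}$, and the Jacobian of $\pi$ is locally a unit times $\det\mathcal H_{P,S}$.*

*Proof.* A tangent vector $(H,\dot S)$ to $\mathcal N$ satisfies $[\dot S,P]+[S,H]=0$. Thus $\dot S_T=J[S,H]$, while the normal component of $\dot S$ is free. The map $d\pi(H,\dot S)=MHM+\dot S$ is therefore block triangular, with diagonal blocks $\mathcal H_{P,S}$ and the identity. ∎

A critical point is *nondegenerate* if (2.2) is invertible. For real $P$, the operator $\mathcal H_{P,0}$ is positive definite, so $\pi$ is dominant. Outside a hypersurface $\Sigma\subset\mathbb S$, it is a covering with finitely many sheets. We denote their number by $\delta_k(M)$ and the monodromy group by $\mathrm{Gal}_k(M)$. This is the Galois group of the normal closure of $\mathbb C(\mathcal N)/\mathbb C(\mathbb S)$ [13].

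By the implicit function theorem, no $f_C$ has more than $\delta_k(M)$ nondegenerate critical points. Also $\delta_k(M)\ge2$, because a real $f_C$ attains a minimum and a maximum on the real Grassmannian.

## 3. BASIC RESULTS

We prepare the main theorem with four lemmas. The first describes the ramification locus $R=\{\det\mathcal H_{P,S}=0\}\subset\mathcal N$.

**Lemma 3.1.** *The hypersurface $R$ is irreducible, and $\det\mathcal H$ vanishes to order one along it. At some point of $R$, the kernel of $\mathcal H$ is spanned by one real matrix.*

*Proof.* In an orthonormal basis adapted to $P$, write

$$P=\begin{pmatrix}I_k&0\\0&0\end{pmatrix},\quad S=\begin{pmatrix}S_1&0\\0&S_2\end{pmatrix},\quad H=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.$$

The second term of (2.2) sends $Y$ to $S_1Y-YS_2$. Hence the leading homogeneous part of $S\mapsto\det\mathcal H_{P,S}$ is $\rho=\prod_{i,j}(a_i-b_j)$, where $a_i$ and $b_j$ are the eigenvalues of $S_1$ and $S_2$.

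Let $F$ be an irreducible factor of $\rho$. The connected group $\mathrm{SO}_k\times\mathrm{SO}_{n-k}$ multiplies $F$ by scalars. It fixes the point $(I,0)$, where $\rho=1$, so $F$ is invariant. The restriction of $F$ to diagonal matrices is then nonconstant, and symmetric in the $a_i$ and in the $b_j$. It contains one factor $a_i-b_j$, and hence all of them. Thus $\rho$ is irreducible, and so is $\det\mathcal H_{P,S}$ for each fixed $P$. Every component of $R$ dominates $Z$ by a dimension count, and the first assertion follows.

Now use the standard basis, with $S_1=\operatorname{diag}(s,L,\dots,L)$ and $S_2=\operatorname{diag}(0,-L,\dots,-L)$. The quadratic form of $\mathcal H$ is

$$\operatorname{tr}(HMHM)+2\sum_{i,j}(a_i-b_j)Y_{ij}^2 .$$

For $-L\le s\le0$, it is positive definite on the real hyperplane $Y_{11}=0$. It is positive definite for $s=0$, and takes a negative value for $s=-L$ if $L$ is large. At some intermediate $s$ its kernel is therefore a real line. ∎

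Define

$$\mathcal Y=\{(P_1,P_2,S)\in Z\times Z\times\mathbb S:\ [S,P_1]=[S,P_2]=0\}.$$

Let $\mathcal Y'\subset\mathcal Y$ consist of the triples for which some nonzero $H\in T_{P_1}\cap T_{P_2}$ commutes with $S$.

**Lemma 3.2.** *We have $\dim\mathcal Y\le N$ and $\dim\mathcal Y'\le N-1$.*

*Proof.* We stratify by the Jordan type of $S$. Suppose that $S$ has $e$ distinct eigenvalues. Let $q_{\lambda,i}$ be the number of its Jordan blocks of size at least $i$ with eigenvalue $\lambda$. All sums below run over $(\lambda,i)$, so that $\sum q=n$.

We use two classical facts [12, Chapters VIII and XI]. Similar complex symmetric matrices are orthogonally similar. If $S_1,S_2$ have block numbers $q',q''$, then the solutions of $S_1Y=YS_2$ form a space of dimension $\sum q'q''$.

The map $[S,\cdot]$ has rank $n^2-\sum q^2$. Its restrictions to symmetric and to skew matrices are adjoint up to sign, so each has half this rank. Thus the orthogonal orbit of $S$ has dimension $(n^2-\sum q^2)/2$, and its stratum has dimension

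$$N+e-\sum q(q+1)/2 .$$

At any point, the variety of projectors commuting with $S$ has tangent dimension at most $\sum q'q''\le\sum\lfloor q^2/4\rfloor$, where $q'+q''=q$. The part of $\mathcal Y$ over this stratum therefore has dimension at most

$$N+e-\sum\left(\frac{q(q+1)}2-2\left\lfloor\frac{q^2}4\right\rfloor\right)=N+e-\sum\left\lceil\frac q2\right\rceil\le N .\tag{3.1}$$

Equality on the right requires $S$ to be diagonalizable with eigenspaces of dimension at most two. Consider a triple in $\mathcal Y'$ with such an $S$. The matrix $H$ preserves the eigenspaces and is nonzero on one of them, say $E$. Since $H$ anticommutes with $J_i=2P_i-I$, the space $E$ is a plane on which $H,J_1,J_2$ are traceless. Traceless symmetric operators on $E$ form a two-dimensional space, in which both $J_i|_E$ are orthogonal to $H|_E$. Hence $J_1|_E=\pm J_2|_E$. This lowers the bound (3.1) by one. ∎

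The hypothesis that $M$ is non-scalar enters through the next lemma.

**Lemma 3.3.** *Let $M$ be non-scalar, and let $D,H\in\mathbb S$ be nonzero and traceless. Then $\operatorname{tr}(M_gDM_gH)\ne0$ for some $g\in\mathrm{SO}_n$, where $M_g=gMg^\top$.*

*Proof.* If $u^\top u=v^\top v=0$ and $u^\top v=1$, then

$$g_s=I+(s-1)uv^\top+(s^{-1}-1)vu^\top\in\mathrm{SO}_n .$$

Let $n\ge3$. The isotropic cone $u^\top u=0$ is irreducible, and only scalar matrices define quadratic forms vanishing on it. Choose $u$ on it with $(u^\top Du)(u^\top Hu)\ne0$, and then choose $v$ as above. Since $\mathrm{SO}_n$ is transitive on nonzero isotropic vectors, we may replace $M$ by a conjugate with $v^\top Mv\ne0$. As $s\to\infty$, we have $s^{-2}M_{g_s}\to(v^\top Mv)uu^\top$, and hence

$$s^{-4}\operatorname{tr}(M_{g_s}DM_{g_s}H)\to(v^\top Mv)^2(u^\top Du)(u^\top Hu)\ne0 .$$

For $n=2$, take $u=(1,i)^\top/\sqrt2$ and $v=\bar u$. Write $M=aI+buu^\top+\bar bvv^\top$ with $ab\ne0$, $D=d_1uu^\top+d_2vv^\top$ and $H=h_1uu^\top+h_2vv^\top$. The trace equals

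$$b^2d_2h_2s^4+a^2(d_1h_2+d_2h_1)+\bar b^2d_1h_1s^{-4},$$

which is not identically zero. ∎

We now consider pairs of critical points. Let

$$\mathcal W=\{(P_1,P_2,C):\ P_1\ne P_2\text{ are critical points of }f_C\}.$$

Let $\mathcal W_0$ be the subset where $T_{P_1}\cap T_{P_2}=0$. Let $\mathcal W'$ be the subset where $T_{P_2}\cap\ker\mathcal H_{P_1,C-MP_1M}\ne0$.

**Lemma 3.4.** *Let $M$ be non-scalar. Then $\mathcal W_0$ is irreducible of dimension $N$ and dominates $\mathbb S$. Moreover,*

$$\dim(\mathcal W\setminus\mathcal W_0)\le N-1,\qquad\dim\mathcal W'\le N-2 .$$

*Proof.* Let $B_t$ be the set of pairs $P_1\ne P_2$ with $\dim(T_{P_1}\cap T_{P_2})=t$. Over such a pair, the fibre of $\mathcal Y$ is $V=T_{P_1}^\perp\cap T_{P_2}^\perp$, of dimension $v_t=N-2d+t$. The fibre of $\mathcal W$ is a translate of $V$ if

$$M(P_1-P_2)M\perp T_{P_1}\cap T_{P_2},\tag{3.2}$$

and is empty otherwise.

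For $t\ge1$, condition (3.2) defines a closed subset $B_t^*\subset B_t$. By Lemma 3.3, it contains no $\mathrm{SO}_n$-orbit. Since $\mathrm{SO}_n$ is connected, every nonempty invariant constructible set $B\subset B_t$ satisfies

$$\dim(B\cap B_t^*)\le\dim B-1 .\tag{3.3}$$

Lemma 3.2 gives $\dim B_t+v_t\le N$. Hence $\dim B_t^*+v_t\le N-1$, which bounds $\mathcal W\setminus\mathcal W_0$. Since $\delta_k(M)\ge2$, the set $\mathcal W_0$ must dominate $\mathbb S$. It is an affine bundle over the open subset $B_0$ of $Z\times Z$, so it is irreducible of dimension $N$.

The set $\mathcal W'$ lies over the $B_t^*$ with $t\ge1$, and its fibres are closed. The pairs over which its fibre is a proper subset of the fibre of $\mathcal W$ contribute dimension at most $N-2$. Suppose instead that it contains a whole fibre $C+V$. For $S\in V$ and $s=1,2,\dots$, choose $H_s\in T_{P_1}\cap T_{P_2}$ of unit Hermitian norm with

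$$\mathcal H_{P_1,C-MP_1M}(H_s)+sJ_1[S,H_s]=0 .$$

A limit point of $H_s$ commutes with $S$. Thus the pair belongs to the set $B_t'$ of pairs whose entire $\mathcal Y$-fibre lies in $\mathcal Y'$. This set is constructible and invariant, and $\dim B_t'+v_t\le N-1$ by Lemma 3.2. Applying (3.3) to $B_t'$ bounds the remaining part of $\mathcal W'$ by $N-2$. ∎

## 4. THE GALOIS GROUP OF THE PROJECTION

Following the strategy of Harris [13], we prove double transitivity and then find a transposition.

**Theorem 4.1.** *For every non-scalar positive definite $M$ and every $1\le k\le n-1$, the group $\mathrm{Gal}_k(M)$ is the full symmetric group on $\delta_k(M)$ letters.*

*Proof.* **Step 1. Double transitivity.** By Lemma 3.4, over a suitable Zariski open subset of $\mathbb S$, the ordered pairs of distinct sheets form an open subset of the irreducible variety $\mathcal W_0$. This covering is connected, so the group is doubly transitive.

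**Step 2. The set $\Delta=\overline{\pi(R)}$ is a hypersurface.** Otherwise the fibres of $\pi|_R$ have positive dimension. The triples in $\mathcal W$ with both critical points degenerate then form a set of dimension at least $N$. By Lemma 3.4, this set contains a dense subset of $\mathcal W_0$. But it lies over $\Delta$, whereas $\mathcal W_0$ dominates $\mathbb S$.

**Step 3. A general $C_0\in\Delta$ has exactly one preimage in $R$.** At each such preimage, $R$ is smooth and $\pi|_R$ is a local isomorphism onto $\Delta$. Thus $\operatorname{im}d\pi=T_{C_0}\Delta$, and Lemma 2.2 gives

$$\ker\mathcal H=(T_{C_0}\Delta)^\perp .\tag{4.1}$$

Two preimages would share this kernel and define a point of $\mathcal W'$. Since $\dim\mathcal W'<\dim\Delta$, this does not happen for general $C_0$.

Choose local coordinates $(y,h)$ at $C_0$ with $\Delta=\{h=0\}$, on a neighbourhood meeting no other component of $\Sigma$. By Lemma 3.1, the Jacobian of $\pi$ vanishes simply along $R$. Near the ramified preimage, $\pi$ therefore has the form $(y,z)\mapsto(y,z^2)$.

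**Step 4. No sheet escapes to infinity along $\Delta$.** For some $e\ge1$, each branch $P(C)$ is meromorphic in $(y,\tau)$, where $\tau^e=h$, with poles only on $\tau=0$. Its critical value has a Laurent expansion

$$\varphi(C)=f_C(P(C))=\sum_j a_j(y)\tau^j .$$

Criticality gives $\nabla\varphi=-P$, and so

$$-P=\sum_j\frac je\,a_j\tau^{j-e}\,\nabla h+\sum_j\tau^j\,\nabla a_j .$$

Suppose that $P$ has a pole. Then the least nonzero $j$ with $a_j\not\equiv0$ satisfies $j<e$, and $\tau^{e-j}P\to-(j/e)a_j\nabla h$ as $\tau\to0$. From $P^2=P$ we obtain the matrix identity $(\nabla h)^2=0$ on $\Delta$ near $C_0$.

By (4.1), on an open piece of $R$ the kernel of $\mathcal H$ contains a nonzero matrix with square zero. This condition is Zariski closed, so it holds on all of the irreducible variety $R$. This contradicts Lemma 3.1, because a nonzero real symmetric matrix has nonzero square.

**Step 5. A transposition.** Every sheet now tends to a point of $\pi^{-1}(C_0)$. A small loop around $\Delta$ fixes the sheets tending to unramified points, and exchanges the two sheets tending to the point of $R$. A doubly transitive group containing a transposition is the full symmetric group. ∎

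The usual Galois-theoretic argument, as in [2, 9], converts this into a statement about formulas.

**Theorem 4.2.** *Let $M$ be non-scalar and $\delta=\delta_k(M)\ge5$. Then $\Pi_M$ has a formula of order $p$ in $\Omega_k$ if and only if $p\ge\delta$.*

*Proof.* By Lemma 2.1 and continuity, $\Pi_M$ is given by one sheet of $\pi$ near a general point of $\Omega_k$. Its entries generate over $\mathbb C(Q)$ a copy of $\mathbb C(\mathcal N)$. A primitive element gives a formula of order $\delta$.

Conversely, take a tower of order $p$, and let $L_i$ be the normal closure of $K_i$ over $K_0$. Each group $\mathrm{Gal}(L_{i+1}/L_i)$ is abelian or embeds in a product of symmetric groups on $p$ letters. Thus every nonabelian composition factor of $\mathrm{Gal}(L_r/K_0)$ has order at most $p!$. By Theorem 4.1, the alternating group on $\delta$ letters is such a factor. Hence $\delta!/2\le p!$, which forces $p\ge\delta$. ∎

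## 5. THE DEGREE OF THE PROJECTION

We may assume that $M=\operatorname{diag}(m_1,\dots,m_n)$. For lower bounds we take $C=\operatorname{diag}(c_1,\dots,c_n)$; diagonal data are used for a different problem in [10].

Call a matrix indexed by $I\subset\{1,\dots,n\}$ *connected* if it is not block diagonal for any nontrivial partition of $I$. Let $\gamma(I,j)$ be the number of connected nondegenerate critical points of rank $j$ for the data restricted to $I$, with general $c$. If $|I|=1$, then $\gamma(I,0)=\gamma(I,1)=1$.

**Lemma 5.1.** *We have*

$$\delta_k(M)\ge\sum_{\{I_a\}}\ \sum_{\sum_a j_a=k}\ \prod_a\gamma(I_a,j_a),\tag{5.1}$$

*where $\{I_a\}$ runs over the partitions of $\{1,\dots,n\}$.*

*Proof.* Direct sums of the critical points counted on the right are distinct critical points. At such a sum, $\mathcal H$ preserves the blocks $H_{ab}$ and is invertible on the diagonal blocks. Adding $t_a$ to all $c_i$ with $i\in I_a$ does not change the critical points of the summands. On the block $(a,b)$, it adds to $\mathcal H$ the operator $H_{ab}\mapsto(t_a-t_b)J_aH_{ab}$. Since $J_a$ is invertible, the sum is nondegenerate for general shifts. There are finitely many partitions and summands, so all these sums are nondegenerate for general $c$. ∎

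Write a projector of rank $j$ as $P=UU^\top$, where $U$ has $j$ columns. It is critical exactly when there are symmetric matrices $\alpha,\beta$ of order $j$ with

$$CU-MU\beta-U\alpha=0,\qquad U^\top U=I,\qquad U^\top MU=\beta .\tag{5.2}$$

Let $u_i^\top$ be the rows of $U$. For diagonal data, the first equation reads $L_iu_i=0$, where $L_i=c_iI-m_i\beta-\alpha$. Thus the plane curve defined by

$$\Phi(\alpha,\beta)=\det(yI-x\beta-\alpha)$$

passes through $p_i=(m_i,c_i)$ whenever $u_i\ne0$.

The map $\Phi$ takes values in the affine space $\mathcal A_j$ of polynomials $F=\sum_{a+b\le j}F_{ab}x^ay^b$ with $F_{0j}=1$. This space has dimension $\nu_j=j(j+3)/2$. We use Dixon's theorem in the following form; see [7] and [3, Section 4]. For general $F\in\mathcal A_j$, the fibre $\Phi^{-1}(F)$ consists of $\theta_j$ orbits under simultaneous orthogonal conjugation, where $1\le\theta_j<\infty$ is the number of theta characteristics without nonzero sections on a general plane curve of degree $j$. The first values are $1,1,3,36$.

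**Lemma 5.2.** *If $|I|=\nu_j$ and the $m_i$, $i\in I$, are distinct, then $\gamma(I,j)\ge2^{\nu_j-1}\theta_j$.*

*Proof.* **Step 1. The curve.** For general $c$, any $s$ distinct monomials of degree at most $j$ are independent on any $s$ of the points $p_i$. Indeed, the choice $c_i=m_i^{j+1}$ gives a generalized Vandermonde matrix with distinct positive nodes. Hence a unique $F\in\mathcal A_j$ vanishes at all $p_i$. The map $c\mapsto F$ has finite fibres, so it is dominant. We may therefore assume that $F$ is general. In particular, it defines a smooth curve and is a regular value of $\Phi$.

**Step 2. The weights.** Put $\psi(F)=-F_{0,j-1}+\frac12F_{1,j-1}^2-F_{2,j-2}$, omitting the last term if $j=1$. Then

$$\psi(\Phi(\alpha,\beta))=\phi(\alpha,\beta):=\operatorname{tr}\alpha+\tfrac12\operatorname{tr}\beta^2 .\tag{5.3}$$

There are unique numbers $w_i$ such that

$$d\psi_F(G)=-\sum_iw_iG(p_i)\quad\text{for all }G\text{ tangent to }\mathcal A_j .\tag{5.4}$$

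They are nonzero for general $c$. To see this, omit $p_i$. The curves through the other points form a line $F_0+tG$, and $G_{1,j-1}\ne0$ by Step 1. So $\psi$ has degree two on this line and has just one critical point. If $w_i=0$, then $F$ is that point, which leaves at most $j$ values for $c_i$.

**Step 3. The critical points.** Choose $(\alpha,\beta)\in\Phi^{-1}(F)$. Since the curve is smooth, $\operatorname{adj}L_i$ has rank one. Write $w_i\operatorname{adj}L_i=u_iu_i^\top$, so that $u_i\ne0$ and $L_iu_i=0$. Pulling (5.4) back by $\Phi$ and using (5.3), we obtain

$$\sum_iu_iu_i^\top=I,\qquad\sum_im_iu_iu_i^\top=\beta .\tag{5.5}$$

Thus (5.2) holds. The projector $UU^\top$ is connected, since otherwise $F$ would factor. It determines the orbit of $(\alpha,\beta)$. As $F$ is irreducible, $\alpha$ and $\beta$ have no common nontrivial invariant subspace, and their stabilizer is $\{\pm I\}$. The choices of orbit and of the signs of the $u_i$ therefore give $2^{\nu_j-1}\theta_j$ distinct projectors.

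**Step 4. Nondegeneracy.** A vector in $\ker\mathcal H$ lifts to a solution $(\dot U,\dot\alpha,\dot\beta)$ of the linearization of (5.2). From $\dot L_iu_i+L_i\dot u_i=0$ we get $u_i^\top\dot L_iu_i=0$, that is, $\dot F(p_i)=0$. Hence $\dot F=0$.

The kernel of $d\Phi$ has dimension $j(j+1)-\nu_j=\binom j2$, so it is the tangent space to the orbit. After an infinitesimal rotation of the columns of $U$, we may assume that $\dot\alpha=\dot\beta=0$. Then $\dot u_i=t_iu_i$. By (5.5), the functional $G\mapsto\sum_it_iw_iG(p_i)$ vanishes on the image of $d\Phi$. Since $d\Phi$ is surjective, all $t_i$ vanish. ∎

**Theorem 5.1.** *Let $M$ be positive definite and $1\le k\le n-1$.*

(a) *If $M$ is non-scalar, then $\delta_k(M)\ge\binom nk\left(1+\frac{2k(n-k)}n\right)$.*

(b) *If $M$ has distinct eigenvalues, then $\delta_1(M)=n^2$ and*

$$2^{\nu_k-1}\theta_k\binom n{\nu_k}\le\delta_k(M)\le(kn)^{\nu_k}.$$

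(c) *Uniformly over $M$ with distinct eigenvalues, $\max_k\delta_k(M)\ge n^{(1-o(1))n}$.*

*Proof.* At least $n-1$ pairs of indices have different $m_i$, and each has $\gamma(I,1)\ge2$. Partitions into singletons and at most one such pair contribute at least $\binom nk+2(n-1)\binom{n-2}{k-1}$ to (5.1). This proves (a).

Assume now that the eigenvalues are distinct. Using all pairs gives $\delta_1\ge n+2\binom n2=n^2$. Using one block of size $\nu_k$ gives the lower bound in (b). For (c), fix $j$ and use $r=\lfloor n/\nu_j\rfloor$ blocks of size $\nu_j$. Then

$$\log\delta_{rj}(M)\ge\log\frac{n!}{r!\,(\nu_j!)^r\,(n-r\nu_j)!}=\left(1-\frac1{\nu_j}\right)n\log n-O_j(n),$$

and $j$ is arbitrary.

For the upper bound, let $C\in\mathbb S$ be general. Consider the symmetric operator $\mathcal L(\xi)=C\xi-M\xi\beta-\xi\alpha$ on $\mathbb C^{n\times k}$. We claim that, at every solution of (5.2), $\beta$ has distinct eigenvalues and $\mathcal L$ has corank one. Both conditions are Zariski open on $\mathcal N$, so one example suffices.

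Take a coordinate projector $P$, with a real orthonormal frame $U$ whose first column has $k$ nonzero entries. Then $\beta$ has distinct eigenvalues. It is connected, since its first coordinate vector is cyclic. Let $S=tS_0$, where $S_0$ is real with simple spectrum and has the columns of $U$ as eigenvectors. The coefficient of $t$ in $\mathcal L$ has kernel $\{U\operatorname{diag}(z)\}$. On this kernel, the remaining part of $\mathcal L$ has quadratic form $\sum_{a<b}\beta_{ab}^2(z_a-z_b)^2$, of rank $k-1$. Taking a Schur complement proves the claim for large $t$.

We may now require $\beta$ to be diagonal, which leaves $\nu_k$ variables in $(\alpha,\beta)$. Put $\chi=\det\mathcal L$. Wherever $\ker\mathcal L$ is spanned by $U$, the form $d\chi$ is a nonzero multiple of $\operatorname{tr}(U^\top U\,d\alpha+U^\top MU\,d\beta)$. Every critical point thus gives a solution of

$$\chi=0,\qquad\partial_z\chi=(\partial_z\phi)\,\partial_{\alpha_{11}}\chi\quad\text{for all variables }z\ne\alpha_{11},\tag{5.6}$$

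and this solution determines $P$.

The solution is isolated. Indeed, a nearby solution has a kernel vector $U'$ near $U$, which can be scaled so that $U'^\top U'=I$ and $U'^\top MU'$ has diagonal $\beta'$. Symmetry of $U'^\top CU'$ forces $U'^\top MU'$ to commute with $\beta'$, and hence to equal it. So $U'U'^\top$ is a critical point near $P$, and it equals $P$. Only finitely many orthonormal frames of $P$ diagonalize $\beta$.

Finally, (5.6) consists of $\nu_k$ equations of degree at most $kn$. Bézout's theorem gives $\delta_k\le(kn)^{\nu_k}$, which is $n^2$ for $k=1$. ∎

**Corollary 5.1.** *Let $n\ge3$ and let $M$ be positive definite and non-scalar. Any program as in Remark 2.1 that computes $\Pi_M$ has $p\ge\max_k\delta_k(M)>\binom n{\lfloor n/2\rfloor}$. If $M$ has distinct eigenvalues, then $p\ge n^{(1-o(1))n}$.*

*Proof.* Theorem 5.1(a) gives $\delta_k(M)\ge3n-2\ge7$, so Theorem 4.2 applies for every $k$. ∎

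The next result shows that the lower bound in Theorem 5.1(b) has the correct leading constant for $k=2$ as well as for $k=1$.

**Theorem 5.2.** *If $n\ge3$ and $M$ is positive definite with distinct eigenvalues, then*

$$\delta_2(M)=\binom n2+6\binom n3+20\binom n4+16\binom n5 .\tag{5.7}$$

*Proof.* **Step 1. The lower bound.** We first show that $\gamma(I,2)\ge8$ for $|I|=4$. The conics in $\mathcal A_2$ through $p_1,\dots,p_4$ form a line $F_0+tG$ with $G_{11}\ne0$. Let $F$ be the critical point of $\psi$ on this line. Then (5.4) holds with four weights. Testing it on $1,x,x^2,y$ gives

$$\sum w_i=\sum w_im_i=0,\qquad\sum w_im_i^2=\sum w_ic_i=1 .$$

If one weight vanished, the first three equations would determine the others, and the last would fail for general $c$.

The conic is smooth for general $c$. Otherwise, after renumbering, $F=\ell_1\ell_2$, with $\ell_1\in\mathcal A_1$ through $p_1,p_2$ and $\ell_2\in\mathcal A_1$ through $p_3,p_4$. Let $v_i\ne0$ be the weights of these lines. Since $\psi(\ell_1\ell_2)=\psi(\ell_1)+\psi(\ell_2)$, we have $w_i=v_i/\ell_2(p_i)$ for $i=1,2$, and $w_i=v_i/\ell_1(p_i)$ for $i=3,4$. Adding $t$ to $c_1,c_2$ leaves the $v_i$ unchanged and turns the sum of these quotients into a rational function with four distinct poles. This contradicts $\sum w_i=0$.

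Every smooth conic in $\mathcal A_2$ is an attained regular value of $\Phi$. Indeed, completing the square in $y$ reduces $\Phi$ to the map $B\mapsto B^\top B$ on invertible matrices of order two. Step 3 of Lemma 5.2 now gives eight connected critical points. In Step 4 of that lemma we first obtain $\dot F=sG$. To first order, $u_iu_i^\top$ remains a multiple of $\operatorname{adj}L_i$, so (5.5) implies (5.4) with varied weights. Evaluation on $G$ gives $sG_{11}^2=0$. Hence $\dot F=0$, and the rest of that step proves nondegeneracy.

In (5.1), the blocks of positive rank may be two singletons, a singleton and a pair, two pairs, one block of size four, or one of size five. They contribute at least $\binom n2$, $6\binom n3$, $12\binom n4$, $8\binom n4$ and $16\binom n5$, respectively.

**Step 2. The upper bound.** Let $\mathcal U$ and $\mathcal Q$ be the tautological subbundle and quotient bundle on the projective Grassmannian $\mathrm{Gr}(2,n)$, which contains $Z$ as an open subset. Consider

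$$\mathcal U\oplus\mathcal U\to\mathcal U^*\oplus\mathcal Q,\qquad(u,v)\mapsto\left((v-Mu)^\top|_{\mathcal U},\ Mv-Cu\bmod\mathcal U\right).$$

At $P\in Z$, the first component vanishes exactly when $v=PMu$. So the map has rank at most two exactly when $P$ is critical.

The expected dimension of this degeneracy locus is zero, and its isolated points persist under perturbation. The bundle of homomorphisms is globally generated. By the Thom–Porteous formula [11, Theorem 14.4], a general homomorphism has $\int(\kappa_{n-2}^2-\kappa_{n-3}\kappa_{n-1})$ degeneracy points, where

$$\sum_i\kappa_i=\prod_{a=1}^2\frac{1+h_a}{(1-h_a)^3}$$

and $h_1,h_2$ are the Chern roots of $\mathcal U^*$.

The coefficient of the Schubert class $\sigma_{a,b}$ in $\kappa_{a+b}$ is

$$(a+1)^2(b+1)^2-(a+2)^2b^2=\tfrac r2\left((a+b+2)^2-r^2-1\right),\qquad r=a-b+1 .$$

Dual Schubert classes have the same $r$. Hence

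$$\delta_2(M)\le\frac14\sum_rr^2(n^2-r^2-1)^2-\frac14\sum_ss^2\left((n^2-s^2)^2-4n^2\right),$$

with sums over the positive integers $r=n-1,n-3,\dots$ and $s=n-2,n-4,\dots$. Extending both sums symmetrically to negative indices shows that the right side is a polynomial in $n$ of degree at most seven. Its values for $n=1,\dots,8$ are $0,1,9,50,186,531,1267,2660$. They agree with the right side of (5.7), so the two polynomials are equal. ∎

## 6. NUMERICAL VALUES

Table 1 evaluates the preceding results. By Theorem 4.2, $\delta_k(M)$ is the least order of a formula in $\Omega_k$. The last two entries of the last column use only singletons and pairs in (5.1), which give $\sum_r n!/\big(r!\,(k-r)!\,(n-k-r)!\big)$.

TABLE 1. Values and lower bounds of $\delta_k(M)$ for $k=\lfloor n/2\rfloor$.

| $n$ | Any non-scalar $M$ | $M$ with distinct eigenvalues |
|---|---|---|
| 3 | $\ge7$ | $9$ |
| 4 | $\ge18$ | $50$ |
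| 5 | $\ge34$ | $186$ |
| 10 | $\ge1512$ | $\ge389592$ |
| 100 | $>5\cdot10^{30}$ | $>3\cdot10^{93}$ |

The last row is the smallest dimension tested in [5]. In that dimension, either semidefinite constraint alone needs one decomposition of order $100$.

## 7. THE CONCLUSION

For $n\ge3$ and positive definite $M$, the projection onto $0\preceq X\preceq M$ can be computed exactly by arithmetic, radicals and eigenvalue decompositions of order at most $n$ if and only if $M$ is scalar. For every other such $M$, the Galois groups at the extreme points of ranks $1,\dots,n-1$ are full symmetric, and the required order is at least exponential in $n$. This gives an algebraic reason for separating the two semidefinite constraints in splitting methods. It concerns exact formulas and places no restriction on iterative approximation.

The substitution $(P,C)\mapsto(I-P,M^2-C)$ gives $\delta_k=\delta_{n-k}$. For distinct eigenvalues, the exact degrees with $3\le k\le n-3$ and the precise growth of their maximum remain open.
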